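# OPTIMAL SCALING OF MALA FOR WIDE NEURAL NETWORKS: A PHASE TRANSITION IN THE SCALING EXPONENT

Claude

*Autonomous unpublished manuscript*

We study the Metropolis-adjusted Langevin algorithm, started in stationarity, for the posterior of a mean field network with one hidden layer of $N$ units. The prior is Gaussian, the activation is a smooth convex version of the ReLU, and the inputs are fixed and in general position. We prove a diffusion limit under a regularity condition on the responses, which always holds if the activation equals the ReLU outside a bounded interval. The classical proposal variance $N^{-1/3}$ and acceptance rate $0.574$ are correct in only one of two phases. In the other, the acceptance rate at that scale tends to zero and the variance must be of order $N^{-1/2}$. The optimal acceptance rate then depends on the data, and is $0.476$ in the simplest case. Along certain lines approaching the phase boundary, every exponent between $1/3$ and $1/2$ occurs, and the acceptance rate jumps at a distance of order $N^{-1/3}$. Updating the largest units separately restores the classical scaling for the others.

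**1. Introduction.** We are concerned with Bayesian inference for a neural network with one hidden layer. A hidden unit has weights $x=(w_0,w)\in\mathbb R^{1+d}$. Its outputs on the inputs $z_1,\dots,z_n\in\mathbb R^d$ form the vector $H(x)$, with $H_k(x)=w_0\,\phi(\langle w,z_k\rangle)$. The responses are modelled as
$$y=\frac1N\sum_{i=1}^N H(x_i)+\frac{\xi}{\sqrt N},$$
where $\xi$ is a standard Gaussian vector in $\mathbb R^n$. Under independent standard Gaussian priors $\mu$ on the units, the posterior is $\pi_N\propto e^{-U}$, with
$$U(x)=\frac12\sum_{i=1}^N|x_i|^2+\frac N2|\hat\theta(x)|^2,\qquad \hat\theta(x)=y-\frac1N\sum_{i=1}^NH(x_i).\tag{1}$$

From a state $X$, the Metropolis-adjusted Langevin algorithm (MALA) proposes
$$Y=X+\Delta,\qquad \Delta=\sigma W-\frac{\sigma^2}{2}\nabla U(X),$$
with $W$ standard Gaussian. It accepts with probability $1\wedge e^G$, where
$$G=U(X)-U(Y)+\tfrac12\langle\Delta,\nabla U(X)+\nabla U(Y)\rangle+\frac{\sigma^2}8\big(|\nabla U(X)|^2-|\nabla U(Y)|^2\big).\tag{2}$$

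For product targets, Roberts and Rosenthal [15] showed that $\sigma^2$ should be of order $N^{-1/3}$, with acceptance rate $0.574$. Breyer, Piccioni and Scarlatti [5] reached the same conclusion for mean field regression with one observation, scalar weights and bounded $H$. Boundedness excludes the network above, whose output weights are unbounded. We show that for this network the conclusion itself can fail, and we determine what replaces it.

Throughout, $n$ and $d$ are fixed and we assume the following.

(HP) *The function $\phi$ is smooth and convex, and $\phi''>0$ wherever $0<\phi'<1$. The difference $\phi(s)-s_+$ and each of its derivatives decay exponentially as $|s|\to\infty$. Any $\min(n,d)$ of the inputs are linearly independent.*

Examples are the softplus $\log(1+e^s)$ and the usual mollifications of the ReLU $s_+$.

To describe the two phases, set
$$K(\theta)=\log\int e^{\langle\theta,H\rangle}d\mu,\qquad \Psi_\theta(x)=\tfrac12|x|^2-\langle\theta,H(x)\rangle,$$
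and let $\mu_\theta\propto e^{-\Psi_\theta}$ when $K(\theta)<\infty$. A *ray* is a vector $e=(u_0,u)$ with $u_0=\pm1$ and $|u|=1$. The corresponding ReLU unit has outputs $V_e=(u_0\langle u,z_k\rangle_+)_{k\le n}$. The closure of $\{K<\infty\}$ is
$$\Theta=\{\theta:\langle\theta,V_e\rangle\le1\text{ for all rays }e\}.$$
For $\theta\in\Theta$, the set $\mathcal E=\{e:\langle\theta,V_e\rangle=1\}$ is finite. We write $Vm=\sum_{e\in\mathcal E}m_eV_e$ for $m\in[0,\infty)^{\mathcal E}$.

Given $y$, let $\theta$ minimize $\frac12|\theta-y|^2+K(\theta)$, and put $\pi=\mu_\theta$. By Lemma 7 in Appendix A,
$$y=\theta+\pi(H)+c,\qquad c=Vm\ \text{ for some } m\ge0.\tag{3}$$
For bounded $H$ one always has $c=0$, which is the fixed point equation of [5]. We call $y$ *fluid* if $c=0$ and *condensed* otherwise.

The same lemma shows that each $e\in\mathcal E$ satisfies
$$u=u_0\sum_k\theta_kp_kz_k,\tag{4}$$
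where $p_k=1$ if $\langle u,z_k\rangle>0$, $p_k=0$ if $\langle u,z_k\rangle<0$, and $p_k\in[0,1]$ otherwise. We say that $k$ *pins* $e$ if $\theta_k\ne0$ and $0<p_k<1$. The kink of the unit then passes through $z_k$. With $s_k^*$ defined by $\phi'(s_k^*)=p_k$, set
$$\rho_e=\sum_{k\text{ pins }e}|\theta_k|\big(\phi(s_k^*)-p_ks_k^*\big),\qquad Q_e=\sum_{k\text{ pins }e}|\theta_k|\,\phi''(s_k^*)\,z_kz_k^T.$$
We call $\theta$ (and $y$) *regular* if every $e\in\mathcal E$ is pinned by some input, so that $\rho_e>0$ and $Q_e\ne0$. This is vacuous when $\mathcal E$ is empty. If $\phi(s)=s_+$ for large $|s|$, every $y$ is regular (Lemma 8).

To include the transition between the phases, we fix a regular $\theta$ and a vector $c$ of the form $Vm$, and allow the responses to vary:
$$y_N=\theta+\pi(H)+\varepsilon_Nc,\qquad 0\le\varepsilon_N\le1,\qquad N^{1/3}\varepsilon_N\to\kappa\in[0,\infty].\tag{5}$$
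If $c=0$ we take $\varepsilon_N=0$. Thus a fixed fluid $y$ has $\kappa=0$, and a fixed condensed $y$ has $\varepsilon_N=1$ and $\kappa=\infty$. Put
$$R_N=N^{1/3}\ \text{ if }\kappa<\infty,\qquad R_N=\sqrt{N\varepsilon_N}\ \text{ if }\kappa=\infty.$$

Let $\Sigma=\mathrm{Cov}_\pi(H)$ and $\langle b,b'\rangle_*=\langle b,(I+\Sigma)^{-1}b'\rangle$, and let $\Gamma(m)=\sum_e\rho_e\sqrt{m_e}$. Denote by $\mathcal M$ the set of minimizers over $m\geq0$ of
$$F(m)=\begin{cases}\Gamma(m)+\frac12|\kappa c-Vm|_*^2,&\kappa<\infty,\\ \Gamma(m)\ \text{ if }Vm=c,\quad+\infty\ \text{ otherwise},&\kappa=\infty.\end{cases}$$
For a unit $x$, write $r(x)=|x|/\sqrt2$, and let $e(x)\in\mathcal E$ index the nearest half-line $\mathbb R_+e$. A configuration has the *masses*
$$\mathbf m_e=R_N^{-2}\max\{r(x_i)^2:e(x_i)=e\},\qquad e\in\mathcal E,$$
where the maximum of the empty set is zero.

It remains to define the limiting acceptance rate. With $\Psi=\Psi_\theta$, let $\tau^2$ be the second moment of
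$$f_3=\tfrac1{12}\nabla^3\Psi(x)[W,W,W]-\tfrac14\langle\nabla\Psi(x),\nabla^2\Psi(x)W\rangle\tag{6}$$
for independent $x\sim\pi$ and $W\sim N(0,I)$. We have $\tau>0$, since $f_3\equiv0$ would force $\Psi$ to be affine. Put $\varsigma=\ell^3\tau$ if $\kappa<\infty$ and $\varsigma=0$ otherwise, and let $\mathcal N\sim N(-\varsigma^2/2,\varsigma^2)$.

Let $q_j$ be the positive eigenvalues of $Q(m)=\bigoplus_e\sqrt{m_e}\,Q_e$. Take standard Gaussians $\xi_j,W_j$, independent of each other and of $\mathcal N$, and set
$$\xi_j'=\Big(1-\frac{\ell^2q_j}2\Big)\xi_j+\ell\sqrt{q_j}\,W_j,\qquad G_m=\frac{\ell^2}8\sum_jq_j(\xi_j^2-\xi_j'^2).\tag{7}$$
This is the log-acceptance ratio of MALA for a finite-dimensional Gaussian target. Finally, define
$$a(\ell,m)=\mathbb E\big[1\wedge e^{\mathcal N+G_m}\big],\qquad v(\ell,m)=\ell^2a(\ell,m).$$
Both functions are positive and continuous in $m$.

THEOREM 1 (Weak convergence of MALA). *Assume* (HP) *and* (5), *with $\theta$ regular. Let $X_j=(X_j^1,\dots,X_j^N)$ be MALA with $X_0\sim\pi_N$ and $\sigma^2=\ell^2/R_N$, and let $\mathbf m_N$ be the masses of $X_0$. Then $\mathrm{dist}(\mathbf m_N,\mathcal M)\to0$ in probability, and the acceptance rate equals $\mathbb E\,a(\ell,\mathbf m_N)+o(1)$. For every $\nu\ge1$ and $T>0$, in $D[0,T]$,*
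$$\big\{(X^1,\dots,X^\nu)_{[tR_N/v(\ell,\mathbf m_N)]}\big\}\Longrightarrow\{(Z_t^1,\dots,Z_t^\nu)\},$$
*where the $Z^i$ are independent copies of the solution of*
$$dZ_t=\tfrac12\nabla\log\pi(Z_t)\,dt+dB_t,\qquad Z_0\sim\pi.\tag{8}$$

If $\mathcal M=\{m\}$, this says that $X^i_{[tR_N]}$ converges to $Z^i_{v(\ell,m)t}$. Such uniqueness holds, for instance, when $\kappa=\infty$ and the $V_e$ are linearly independent. As usual, we call $\ell$ optimal if it maximizes the speed $v$.

THEOREM 2 (Phase diagram). *Under the same assumptions, let $\kappa_c=\infty$ if $c=0$. Otherwise let*
$$\kappa_c=\inf\Big\{\frac{\Gamma(m)+\frac12|Vm|_*^2}{\langle c,Vm\rangle_*}:\ m\geq 0,\ \langle c,Vm\rangle_*>0\Big\},$$
*which lies in $(0,\infty)$.*

(i) *If $\kappa<\kappa_c$, then $\mathcal M=\{0\}$ and $a=2\Phi(-\ell^3\tau/2)$. The optimal acceptance rate is $0.574$.*

(ii) *If $\kappa_c<\kappa<\infty$, then $a(\ell,m)<2\Phi(-\ell^3\tau/2)$ for every $m\in\mathcal M$. For fixed $\ell$, the difference stays bounded away from zero as $\kappa\downarrow\kappa_c$.*

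(iii) *If $\kappa>\kappa_c$, possibly $\kappa=\infty$, then the stationary acceptance rate tends to zero for every sequence of variances with $R_N\sigma_N^2\to\infty$.*

(iv) *For $m\in\mathcal M$, the speed $v(\ell,m)$ tends to zero as $\ell\to0$ and as $\ell\to\infty$. Suppose that $\kappa=\infty$. If $Q(m)$ has rank one, the optimal acceptance rate is the root $a\approx0.476$ of $\sin\pi a=2\pi a/3$. If $Q(m)$ has rank two and its positive eigenvalues are equal, the optimal rate is $(9-\sqrt{33})/6\approx0.543$.*

For fixed condensed data the natural time scale is therefore $N^{1/2}$, and at the variance $\ell^2N^{-1/3}$ almost every proposal is rejected. Taking $\varepsilon_N=N^{-\gamma}$ with $0\le\gamma<1/3$ gives the variance $\ell^2N^{-(1-\gamma)/2}$.

The mechanism is as follows. The part $c$ of the signal is carried by finitely many units of norm of order $R_N$. Each is held against an input by a potential with curvature of order $R_N$. These few stiff directions limit the step of all $N$ units. Such units first appear with norm of order $N^{1/3}$, which is exactly the size at which they affect the classical step. This accounts for the jump in (ii).

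Condensed data are not exceptional. Appendix B gives an open set of responses, with $n=d=2$, for which the optimal rate is $0.476$. It also treats high-dimensional Gaussian inputs with $n_+$ positive and $n_-$ negative responses. With probability at least $1-2^{-n_+}-2^{-n_-}-o(1)$, every large multiple of the response vector is then regular and condensed.

The mechanism also suggests a remedy. Let $L=\log^2N$, and call a unit *small* if its norm is at most $L$ and *large* otherwise.

THEOREM 3 (Restoring the classical scaling). *Assume* (HP) *and* (5), *with $\theta$ regular and any $\kappa$. Start from $\pi_N$, and let each iteration consist of two moves:*

(a) *a MALA step for the small units, with $\sigma^2=\ell^2N^{-1/3}$ and the large units held fixed, which is also rejected if a proposed unit is large;*

(b) *any $\pi_N$-invariant transition that does not move units of norm at most $L-1$.*

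*Then the acceptance rate of* (a) *tends to $a=2\Phi(-\ell^3\tau/2)$. For every $\nu$, the process $(X^1,\dots,X^\nu)_{[tN^{1/3}]}$ converges weakly in $D[0,T]$ to $(Z^1,\dots,Z^\nu)_{\ell^2at}$. The expected number of units that* (b) *may move is $O(\sqrt N)$.*

Optimal scaling of MALA has been extended to changes of measure from product and Gaussian laws [3, 13], and to other algorithms by symmetry arguments [9]. Rough targets can change the exponent [20]. The results closest to Theorem 1 concern the random walk Metropolis algorithm. Bédard [2] showed that a few narrow components can change the optimal acceptance rate, and Beskos, Roberts, Thiery and Pillai [4] averaged the acceptance rate over the fast directions of a ridge. We use the latter idea. In those papers the narrow directions are built into the target. Here the posterior is exchangeable, and they arise spontaneously in randomly selected units. For bounded activations and a different normalization, width is known to help posterior sampling [17].

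We do not claim condensation as a new phenomenon. For sums of heavy-tailed variables it is classical, including the threshold for stretched exponential tails [12, 1, 6]. Outlying units in Bayesian networks have been predicted by physical arguments [18, 21], and Vogel [19] notes that the relevant log-Laplace transforms need not be steep. The set $\Theta$ is the dual constraint set in convex formulations of ReLU regression [14]. Appendix A proves the form of condensation that we need.

All our results concern the stationary chain and finitely many tagged units. They are not bounds on the mixing time. They do not cover the ReLU itself or nonconvex activations.

**2. A limit theorem for the log-acceptance ratio.** From now on $R=R_N$, so that $N^{1/3}\lesssim R\le N^{1/2}$. The letters $C$ and $\delta$ denote large and small positive constants that may change from line to line. We write $D(x)$ for the distance from $x$ to $\bigcup_{e\in\mathcal E}\mathbb R_+e$, with $D(x)=|x|$ if $\mathcal E$ is empty.

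We use two results from Appendix A. Proposition 10 identifies finitely many *condensed* units, at most one for each ray, and shows that the other large units have total norm $o_P(R)$. Proposition 11 gives a law of large numbers and a fluctuation bound for the small units.

Let $X\sim\pi_N$ and $\vartheta=\hat\theta(X)$. Note that $\nabla_iU(X)=\nabla\Psi_\vartheta(X^i)$, and put $\zeta^i=\sigma\nabla_iU(X)$. Let $\mathcal C$ be the set of condensed units, indexed by their rays. Write $\zeta=(\zeta^i)_{i\in\mathcal C}$ and $W^{\mathcal C}=(W^i)_{i\in\mathcal C}$. Let $Q$ be block diagonal, with the block $\sqrt{\mathbf m_e}\,(0\oplus Q_e)$ for the condensed unit with ray $e$.

PROPOSITION 4 (Limit of the acceptance ratio). *Let $\sigma^2=\ell^2/R$ and $\zeta'=\zeta+\ell^2Q(W^{\mathcal C}-\zeta/2)$. Then $\zeta=O_P(1)$, $\sigma(\nabla_iU(Y))_{i\in\mathcal C}=\zeta'+o_P(1)$, and*
$$G=\mathcal N_N+\tfrac18(|\zeta|^2-|\zeta'|^2)+o_P(1).$$
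*Here $\mathcal N_N$ depends only on $X$ and on the $W^i$ of the small units. Its conditional law given $X$ converges weakly, in probability, to the law of $\mathcal N$.*

We first locate the condensed units.

LEMMA 5. *Let $X^i=(w_0,w)$ be a condensed unit with ray $e$. If $k$ pins $e$, then $\langle w,z_k\rangle=s_k^*+O_P(R^{-1/2})$. Moreover, uniformly over $x'$ within distance $o(1)$ of $X^i$,*
$$R^{-1}\nabla^2\Psi_\vartheta(x')=\sqrt{\mathbf m_e}\,(0\oplus Q_e)+o_P(1).$$

PROOF. Put $s_k=\langle w,z_k\rangle$ and $r=r(X^i)$. By Proposition 10, $r$ is of order $R$, and each of
$$|X^i-re|,\qquad r|\vartheta-\theta|,\qquad|\nabla_iU(X)|$$
is $O_P(\sqrt R)$. By (4), the $w$-component of $\nabla_iU(X)$ is
$$w-w_0\sum_k\vartheta_k\phi'(s_k)z_k=ru_0\sum_k\theta_k\big(p_k-\phi'(s_k)\big)z_k+O_P(\sqrt R).$$
The terms with $\langle u,z_k\rangle\ne0$ are exponentially small, and the remaining $z_k$ are linearly independent. Hence $\theta_k(\phi'(s_k)-p_k)=O_P(R^{-1/2})$ for every $k$. This proves the first claim, because $\phi''(s_k^*)>0$.

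If $k$ does not pin $e$ and $\theta_k\ne0$, then $\phi'(s_k)$ tends to $0$ or $1$. Since $\phi''$ is nonnegative and Lipschitz, $\phi''^2\le C\min(\phi',1-\phi')$, so $\phi''(s_k)\to0$. The only unbounded part of $\nabla^2\Psi_\vartheta$ is $-w_0\sum_k\vartheta_k\phi''(s_k)z_kz_k^T$. For pinning $k$ we have $-u_0\theta_k=|\theta_k|$ by Lemma 7, and the second claim follows. □

PROOF OF PROPOSITION 4. Proposition 10 gives
$$\sum_{i\text{ large}}|\zeta^i|^2=O_P(1),\qquad \mathbb E\max_i|\Delta^i|\le C\sigma\log N.\tag{9}$$
For the second bound we also used $|\nabla_iU|\le C(1+|\vartheta|)L$ for small units.

*Separating the interaction.* With $\vartheta$ held fixed,
$$U(x)=\sum_i\Psi_\vartheta(x_i)+\frac N2|\hat\theta(x)-\vartheta|^2+\text{const}.$$
Let $G_i$ be the expression (2) for the single unit $i$ and the potential $\Psi_\vartheta$. Let $J=(DH(Y^1),\dots,DH(Y^N))$, and put
$$A_1=\sum_i\big(H(Y^i)-H(X^i)\big),\qquad A_2=\sum_iDH(Y^i)\Big(\Delta^i-\frac{\sigma^2}2\nabla\Psi_\vartheta(Y^i)\Big).$$
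Then $\nabla_iU(Y)=\nabla\Psi_\vartheta(Y^i)+DH(Y^i)^TA_1/N$. Substitution in (2) gives the identity
$$G=\sum_iG_i-\frac{|A_1|^2}{2N}+\frac{\langle A_1,A_2\rangle}{2N}-\frac{\sigma^2|J^TA_1|^2}{8N^2}.\tag{10}$$
We have $\|J\|^2=O_P(N)$. The last three terms are therefore negligible once we show that $A_1$ and $A_2$ are $o_P(\sqrt N)$.

*Small units.* This step uses only $\sigma=O(N^{-1/6})$. Each summand of $A_1$, $A_2$ and $\sum_iG_i$ is a smooth function of $(\sigma,X^i,W^i,\vartheta)$, invariant under $(\sigma,W^i)\mapsto(-\sigma,-W^i)$. Its $j$th Taylor coefficient $f_j$ in $\sigma$ is a polynomial in $W^i$ of parity $(-1)^j$. The coefficients of this polynomial are tame in the sense of Proposition 11. The Taylor remainder of order $j$ is at most $\sigma^j$ times a polynomial in $|X^i|$, $|W^i|$ and $|\vartheta|$.

Write $\bar f_j$ for the mean of $f_j$ over $W^i$. Conditional independence and Proposition 11 give
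$$\sum_{\rm small}f_j=\sum_{\rm small}\bar f_j+O_P(\sqrt N).$$
This sum is always $O_P(N)$. It is $O_P(\sqrt N)$ if $j$ is odd, or if $\bar f_j$ is a divergence in the sense of Proposition 11.

For $A_1$ and $A_2$ we have $f_0=0$, and the $k$th component of $\bar f_2$ is a multiple of $e^{\Psi_\vartheta}\mathrm{div}(e^{-\Psi_\vartheta}\nabla H_k)$. The small units thus contribute $O_P(\sigma\sqrt N+\sigma^4N)=O_P(N^{1/3})$.

For $G_i$ we have $f_0=f_1=f_2=0$. Writing $\Psi$ for $\Psi_\vartheta$, the coefficient $f_3$ is given by (6), and
$$f_4=\tfrac1{24}\nabla^4\Psi[W,W,W,W]-\tfrac14\nabla^3\Psi[\nabla\Psi,W,W]+\tfrac18\nabla^2\Psi[\nabla\Psi,\nabla\Psi]-\tfrac18|\nabla^2\Psi\,W|^2.$$
Its mean is a divergence:
$$\bar f_4=\tfrac18e^{\Psi}\sum_{p,q}\partial_p\partial_q\big(e^{-\Psi}\partial_p\partial_q\Psi\big).$$

To compute $\pi(\bar f_6)$ at $\vartheta=\theta$, let $g$ be the log-acceptance ratio of a single stationary unit with target $\pi$. Exchanging the state and the proposal gives $\mathbb E\psi(g)=\mathbb E[e^g\psi(-g)]$. Therefore
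$$\mathbb E\big[g+\tfrac12g^2\big]=\mathbb E\big[g(1-e^g)+\tfrac12g^2(1+e^g);\,g<0\big]=O(\mathbb E|g|^3)=O(\sigma^9).$$
Comparing coefficients of $\sigma^6$ yields $\pi(\bar f_6)=-\tau^2/2$. Altogether,
$$\sum_{\rm small}G_i=\sigma^3\sum_{\rm small}f_3-\tfrac12N\sigma^6\tau^2+o_P(1)=:\mathcal N_N+o_P(1).\tag{11}$$
Given $X$, the terms $\sigma^3f_3$ are independent and centered. Their variances sum to $N\sigma^6\tau^2+o_P(1)$, and their fourth moments sum to $O_P(N\sigma^{12})$. Since $N\sigma^6\tau^2\to\varsigma^2$, Lyapunov's theorem gives the stated limit.

*Large units.* On the segment $[X^i,Y^i]$, both $DH$ and $\nabla^2\Psi_\vartheta$ are bounded by $C|X^i|$ with probability tending to one. Also $\sigma^2\max_i|X^i|=O_P(1)$ and $\Delta^i=\sigma(W^i-\zeta^i/2)$. By (9), the large units contribute to $A_1$ and $A_2$ at most
$$O_P(\sigma)\sum_{\rm large}|X^i|\,(|W^i|+|\zeta^i|)=O_P(\sqrt R).$$
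Hence $A_1$ and $A_2$ are $o_P(\sqrt N)$, as required.

The same bounds give, uniformly over the large units,
$$|G_i|\le O_P(\sigma^2)\,|X^i|\,(|W^i|^2+|\zeta^i|^2).$$
The large units outside $\mathcal C$ have total norm $o_P(R)$, so by (9) their $G_i$ sum to $o_P(1)$.

For $i\in\mathcal C$, Lemma 5 shows that $\sigma^2\nabla^2\Psi_\vartheta$ equals the corresponding block of $\ell^2Q$ along the whole segment, up to $o_P(1)$. Thus $\sigma\nabla\Psi_\vartheta(Y^i)$ is the corresponding block of $\zeta'$, up to $o_P(1)$. The first three terms of (2) cancel exactly for a quadratic potential, so for this unit their sum is $o_P(1)$. Consequently
$$\sum_{i\in\mathcal C}G_i=\tfrac18(|\zeta|^2-|\zeta'|^2)+o_P(1).$$
Finally, $\sigma DH(Y^i)^TA_1/N=o_P(1)$ for $i\in\mathcal C$, which gives the claim about $\nabla_iU(Y)$. □

**3. Proof of Theorem 1.** The assertion about $\mathbf m_N$ is part of Proposition 10. Let $W_j$ be the noise at step $j$, let $I_j$ be the indicator that this step is accepted, and let $\mathcal F_j$ be the history up to $X_j$. When there is a condensed unit, the conditional acceptance probability does not converge to a constant. It has to be averaged in time.

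LEMMA 6 (Averaging). *We have $\mathbb EI_0-\mathbb E\,a(\ell,\mathbf m_N)\to0$. For every $T'$, in probability,*
$$\max_{j'\le T'R}\ \frac1R\Big|\sum_{j<j'}\big(I_j-a(\ell,\mathbf m_N)\big)\Big|\to0.$$

PROOF. By (9) and stationarity, no unit moves farther than $O_P(\sqrt R\log N)=o_P(R)$ in $T'R$ steps. With probability tending to one, the condensed units and their rays therefore remain the same throughout. The masses change by $o_P(1)$, uniformly in time.

Take any subsequence along which $(\mathbf m_N,\zeta)$ converges in law at time zero, and call the limiting masses $m$. In an eigenbasis of the range of $Q$, write the coordinates of $\zeta$ as $\ell\sqrt{q_j}\,\xi_j$. In these coordinates the map $\zeta\mapsto\zeta'$ is (7), and $\frac18(|\zeta|^2-|\zeta'|^2)=G_m$. The component of $\zeta$ in the kernel of $Q$ affects neither.

Apply Proposition 4 at each of the first $M$ steps. It follows that the vectors $\xi$ and the indicators $I_j$ converge jointly to those of a Markov chain. Given $m$, this chain proposes $\xi'$ as in (7) and accepts with probability $\alpha(G_m)$, where $\alpha(g)=\mathbb E[1\wedge e^{g+\mathcal N}]$.

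We have $\alpha(g)=e^g\alpha(-g)$, as in the penalty method of [8]. The limiting chain is therefore reversible for the standard Gaussian law. Its proposal density and acceptance probability are positive. So it is irreducible, it has no other invariant probability, and its stationary version is ergodic [11]. If $m=0$, the limiting indicators are simply independent.

The limiting initial law is invariant, because $X_j$ is stationary. It is thus standard Gaussian given $m$, and the limiting indicators have conditional mean $a(\ell,m)$. This proves the first claim. The ergodic theorem gives
$$\lim_{M\to\infty}\limsup_{N\to\infty}\ \mathbb E\Big|\frac1M\sum_{j<M}I_j-a(\ell,\mathbf m_N)\Big|=0$$
along the subsequence. Cut $[0,T'R]$ into blocks of length $M$. Stationarity and the near constancy of the masses then give the second claim. □

We next show that acceptance does not bias the noise of a tagged unit. Let $\mathbb A$ be the law of $(X,Y)$ weighted by $1\wedge e^G$. It is symmetric, and both its marginals are dominated by $\pi_N$. Define the noise $W'$ of the reverse move by $\sigma W'=-\Delta+\frac{\sigma^2}2\nabla U(Y)$. Differentiating (2) gives
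$$\nabla_YG=\tfrac12\big(\nabla U(X)-\nabla U(Y)\big)-\frac\sigma2\nabla^2U(Y)W'.\tag{12}$$

The Hessian of $U$ is
$$\mathrm{diag}\big(\nabla^2\Psi_{\hat\theta}(x_i)\big)+N^{-1}\big(DH(x_i)^TDH(x_{i'})\big)_{i,i'}.$$
Proposition 10(a) therefore gives $\mathbb E\|\nabla^2U\|_{HS}^2\le CN$, and likewise $\mathbb E|\nabla U|^2\le CN$. By the symmetry of $\mathbb A$ and exchangeability,
$$\int|(\nabla^2U(Y)W')^i|^2\,d\mathbb A\le\mathbb E|(\nabla^2U(X)W)^i|^2\le C.$$

The $i$th block of the first term in (12) is also bounded in $L^2(\mathbb A)$. It tends to zero in $\mathbb A$-measure, since $X^i$ is tight, $\Delta^i\to0$, and both $\hat\theta(X)$ and $\hat\theta(Y)$ tend to $\theta$. Hence $\nabla_{Y^i}G$ is bounded in $L^2(\mathbb A)$ and tends to zero in $L^1(\mathbb A)$.

We have $|\nabla_{W^i}(1\wedge e^G)|\le\sigma(1\wedge e^G)|\nabla_{Y^i}G|$. Put $\beta_j^i=\mathbb E[I_jW_j^i\mid\mathcal F_j]$. For $i,i'\le\nu$, Gaussian integration by parts gives
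$$\mathbb E|\beta_j^i|=o(\sigma),\qquad \mathbb E\Big|\mathbb E\big[I_jW_j^i(W_j^{i'})^T\mid\mathcal F_j\big]-1_{i=i'}\,\mathbb E[I_j\mid\mathcal F_j]\,\mathrm{Id}\Big|=O(\sigma).\tag{13}$$
Proposition 10(a) also gives $\mathbb E|\nabla_iU(X)-\nabla\Psi_\theta(X^i)|\to0$.

Set $j(t)=[tR/v(\ell,\mathbf m_N)]$. This is $\mathcal F_0$-measurable, and $j(T)=O_P(R)$. Define
$$S_t=\sigma^2\sum_{j<j(t)}I_j,\qquad M_t^i=\sigma\sum_{j<j(t)}(I_jW_j^i-\beta_j^i).$$
The preceding estimates show that, uniformly on $[0,T]$,
$$X^i_{j(t)}=X_0^i+M_t^i-\frac12\int_0^t\nabla\Psi_\theta\big(X^i_{j(s-)}\big)\,dS_s+o_P(1).\tag{14}$$

By Lemma 6, $S_t\to t$ uniformly in probability. The same holds with $I_j$ replaced by $\mathbb E[I_j\mid\mathcal F_j]$, since the difference is a martingale of vanishing variance. By (13), the predictable bracket of $(M^1,\dots,M^\nu)$ converges to $t\,\mathrm{Id}$. The Lindeberg condition is immediate. The martingale central limit theorem [10, Chapter 7], applied conditionally on $X_0$, shows that this martingale converges to a standard Brownian motion independent of the initial values.

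The empirical measure of $X_0$ converges to $\pi$ by Proposition 11. By exchangeability, the initial values converge in law to $\pi^{\otimes\nu}$ [16, Proposition 2.2]. Finally, $\nabla\Psi_\theta$ is locally Lipschitz with linear growth. Pass to almost surely convergent versions in (14). Gronwall's lemma then gives uniform convergence to the solutions of (8). □

**4. Proofs of Theorems 2 and 3.**

PROOF OF THEOREM 2. Since $\langle\theta,V_e\rangle=1$, we have $|Vm|\ge\delta|m|$ for $m\ge0$. The numerator in the definition of $\kappa_c$ is thus at least $\delta(|m|^{1/2}+|m|^2)$, which gives $\kappa_c>0$. Choosing $Vm=c$ gives $\kappa_c<\infty$ when $c\neq0$. For finite $\kappa$,
$$F(m)-F(0)=\Gamma(m)+\tfrac12|Vm|_*^2-\kappa\langle c,Vm\rangle_*.$$
Hence $\mathcal M=\{0\}$ if $\kappa<\kappa_c$, and $0\notin\mathcal M$ if $\kappa>\kappa_c$. In the first case $a$ and $v$ have the form found in [15], which proves (i).

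For (ii), note that $\mathbb Ee^{G_m}=1$ and that $t\mapsto1\wedge t$ is concave. Jensen's inequality gives $a(\ell,m)\le\mathbb E[1\wedge e^{\mathcal N}]$. The inequality is strict for $m\neq0$, because $G_m$ is then unbounded in both directions. By Proposition 10(b), the minimizers for $\kappa\in(\kappa_c,\kappa_c+1]$ lie in a compact set that excludes zero. Continuity of $a$ completes the proof of (ii).

For (iii), let $\mathcal T$ be the set of configurations satisfying
$$|x|^2\le MN,\qquad|\hat\theta(x)|\le M,\qquad\sum_{\rm large}|x_i|\le MR,$$
in which some condensed unit lies in one of the slabs $|\langle w,z_k\rangle-s_k^*|\le MR^{-1/2}$. There is one slab for each pair $(e,k)$ with $k$ pinning $e$. Since $0\notin\mathcal M$, Proposition 10 and Lemma 5 show that $\limsup_N\pi_N(\mathcal T^c)\to0$ as $M\to\infty$. By the symmetry of $\mathbb A$, the acceptance rate is at most
$$2\pi_N(\mathcal T^c)+\sup_{x\in\mathcal T}\mathbb P(Y\in\mathcal T\mid X=x).$$

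If $\sigma^2\ge2M$, Anderson's inequality bounds the last term by $\mathbb P(|W|^2\le N/2)$, which tends to zero. Otherwise $|Y^i|\le C_M(1+|x_i|+|W^i|)$. Outside the negligible event $\{\max_i|W^i|>\log N\}$, only units with $|x_i|\ge R/C_M$ can then be condensed in $Y$. There are at most $C_M$ such units. Each lands in one of the slabs with probability at most $C_M/(\sigma\sqrt R)$, which tends to zero. This proves (iii).

For (iv), put $h=\ell\sqrt{q_j}$. The variables $\xi_j-\xi_j'$ and $\xi_j+\xi_j'$ have correlation $-\varrho$, where $\varrho=h^3/\sqrt{h^6+64}$. When $\kappa=\infty$, exchanging the state and the proposal gives $a=2\mathbb P(G_m>0)$. In rank one this yields
$$a=\frac2\pi\arccos\varrho=\frac2\pi\arctan\frac8{h^3},\tag{15}$$
a formula that also follows from [7]. Thus $v\propto a\,\tan(\pi a/2)^{-2/3}$. Its only critical point in $(0,1)$ solves $\sin\pi a=2\pi a/3$.

With two equal eigenvalues, $G_m$ is a positive multiple of $(1-\varrho)E_1-(1+\varrho)E_2$, where $E_1$ and $E_2$ are independent standard exponentials. Hence $a=1-\varrho$ and $v^3\propto\varrho^2(1-\varrho)^2/(1+\varrho)$. The maximum is at the positive root of $3\varrho^2+3\varrho=2$.

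In general, the Jensen argument above bounds $a$ by $2\Phi(-\ell^3\tau/2)$ if $\kappa<\infty$, and by (15) for any one eigenvalue if $\kappa=\infty$. Therefore $v\to0$ as $\ell\to\infty$. Also $v\le\ell^2$. □

PROOF OF THEOREM 3. Move (a) is a Metropolis–Hastings step for the conditional law of the small units given the large ones. The chain is therefore stationary. By Propositions 10(a) and 11, the probability that (a) proposes a large unit decays faster than every power of $N$.

Apart from this event, the log-acceptance ratio is (10) with all sums restricted to the small units. The step on small units in the proof of Proposition 4 applies with $\sigma=\ell N^{-1/6}$. It gives $\mathbb E[I_j\mid\mathcal F_j]\to2\Phi(-\ell^3\tau/2)$ in $L^1$, which replaces Lemma 6.

The proof of (13) is unchanged, with derivatives taken in the small coordinates. The extra rejections cause an error smaller than every power of $N$, because $\nabla_YG$ has polynomially bounded moments.

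By Proposition 10(a), the expected number of units of norm greater than $L-1$ is $O(R)$. A given tagged unit therefore exceeds this norm during $TN^{1/3}$ iterations with probability $O(N^{1/3}R/N)=o(1)$. Outside this event, move (b) does not affect it and (14) holds. We conclude as in Section 3. □

## APPENDIX A.

This appendix describes the posterior. Write
$$g_\theta(w)=\sum_k\theta_k\phi(\langle w,z_k\rangle),$$
and let $g_\theta^\infty$ and $\Psi_\theta^\infty$ be defined with $s_+$ in place of $\phi$. Then
$$\Psi_\theta=\tfrac12\big(w_0-g_\theta(w)\big)^2+\tfrac12\big(|w|^2-g_\theta(w)^2\big),\qquad|\Psi_\theta-\Psi_\theta^\infty|\le C|\theta||x|.\tag{16}$$
It follows that $K\ge0$, that $K$ is finite in the interior of $\Theta$, and that $K$ is infinite outside $\Theta$. For $\theta\in\Theta$, the function $\Psi_\theta^\infty$ is nonnegative and homogeneous of degree two. It vanishes exactly at the origin and on the half-lines $\mathbb R_+e$, $e\in\mathcal E$.

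For a ray $e$, put $A_e=\{k:\langle u,z_k\rangle=0\}$. By (HP), the $z_k$ with $k\in A_e$ are linearly independent.

LEMMA 7. (a) *For $\theta\in\Theta$, the set $\mathcal E$ is finite. Each $e\in\mathcal E$ satisfies* (4), *and $u_0\theta_k\le0$ for $k\in A_e$.*

(b) *For every $y$, the function $\frac12|\theta-y|^2+K(\theta)$ has a unique minimizer. At this minimizer $\pi(|H|)<\infty$ and* (3) *holds. Conversely,* (3) *characterizes the minimizer.*

PROOF. (a) Suppose that two distinct elements $(u_0,u)$ and $(u_0,u')$ of $\mathcal E$ give the same signs to all inputs. Then $u_0g_\theta^\infty$ equals $1$ at $(u+u')/2$, a point of norm less than $1$. This contradicts $\theta\in\Theta$, so $\mathcal E$ is finite.

Let $\bar u=u_0\sum_{\langle u,z_k\rangle>0}\theta_kz_k$. The inequality $u_0g_\theta^\infty(w)\le|w|$ is an equality at $u$. Differentiating there in an arbitrary direction $\omega$ gives
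$$\langle\bar u-u,\omega\rangle\le\sum_{k\in A_e}(-u_0\theta_k)\langle\omega,z_k\rangle_+.$$
Thus $\bar u-u$ is a linear combination of the $z_k$, $k\in A_e$. Testing with the vectors of a dual basis and their negatives shows that the $k$th coefficient lies in $[0,-u_0\theta_k]$. This is (4).

(b) The function is strictly convex, coercive and, by Fatou's lemma, lower semicontinuous. Let $\theta$ be its minimizer and let $\theta'$ be interior to $\Theta$. By monotone convergence, the right derivative of $K$ at $\theta$ toward $\theta'$ is $\pi(\langle\theta'-\theta,H\rangle)\in[-\infty,\infty)$. By minimality, it is at least $\langle y-\theta,\theta'-\theta\rangle$.

Since $\theta'$ ranges over an open set, $H$ is integrable. Moreover, $c=y-\theta-\pi(H)$ belongs to the normal cone of $\Theta$ at $\theta$. This cone is generated by the active constraints $V_e$, $e\in\mathcal E$. The converse follows from $K(\theta')\ge K(\theta)+\langle\pi(H),\theta'-\theta\rangle$. □

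LEMMA 8 (Tails). *Let $\theta\in\Theta$.*

(a) *Let $e\in\mathcal E$ and $\eta>0$. For all large $t$, there is a set of Lebesgue measure at least $1/C_\eta$, within distance $C_\eta$ of $te$, on which $\Psi_\theta\le(\rho_e+\eta)t+C_\eta$.*

(b) *If $\theta$ is regular, then $\Psi_\theta\ge\Lambda-C$, where*
$$\Lambda(x)=\rho_{e(x)}r(x)+\delta D(x)^2$$
*and the first term is omitted if $\mathcal E$ is empty. In particular, $K(\theta)<\infty$ and $\mu_\theta$ has exponential tails.*

(c) *If $\phi(s)=s_+$ for large $|s|$ and $K(\theta)<\infty$, then $\theta$ is regular.*

PROOF. In a narrow cone around $e$, write $w=tu+\omega$ with $\omega\perp u$, and put $s_k=\langle\omega,z_k\rangle$ for $k\in A_e$. By (4) and (HP),
$$u_0g_\theta(w)=t-P(\omega)+O(e^{-\delta t}),\qquad P(\omega)=\sum_{k\in A_e}|\theta_k|\big(\phi(s_k)-p_ks_k\big).$$
We have $\phi\ge s_+$ and $\phi(0)>0$. The infimum of $\phi(s)-ps$ is therefore zero for $p\in\{0,1\}$, and it is positive and attained for $0<p<1$. The $s_k$ can be varied independently, so $\inf P=\rho_e$.

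With $\bar w_0=w_0-g_\theta(w)$, formula (16) becomes
$$\Psi_\theta=\tfrac12\bar w_0^2+\tfrac12|\omega|^2+tP-\tfrac12P^2+O(1).\tag{17}$$
The coordinates $(\bar w_0,t,\omega)$ preserve Lebesgue measure. For (a), restrict $\bar w_0$ and $t$ to unit intervals, and restrict $\omega$ to a bounded open set on which $P\le\rho_e+\eta$.

For (c), suppose that $e$ is not pinned. Then $P$ vanishes on a nonempty open set. By (17), $\Psi_\theta$ is bounded on a set of infinite measure, so $K(\theta)=\infty$.

For (b), note that $P\le C(1+|\omega|)\le t$ far out in a sufficiently narrow cone. There $tP-P^2/2\ge t\rho_e-C$. Also
$$D(x)+|r(x)-t|\le C(1+|\bar w_0|+|\omega|),$$
so (17) gives the bound. Outside the cones, homogeneity gives $\Psi_\theta\ge\delta|x|^2-C$. □

From now on we assume (5), with $\theta$ regular. Put $\tilde H=H-\pi(H)$. Completing the square in (1) gives
$$\pi_N=\mathcal Z_N^{-1}\exp\Big(-\frac N2|\hat\theta-\theta|^2\Big)\,\pi^{\otimes N},\qquad\hat\theta-\theta=\varepsilon_Nc-\frac1N\sum_i\tilde H(x_i).\tag{18}$$

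Fix the set $\mathcal L$ of large units and their positions, and put
$$N'=N-|\mathcal L|,\qquad b=\varepsilon_Nc-\frac1N\sum_{i\in\mathcal L}\tilde H(x_i),\qquad S=\sum_{i\notin\mathcal L}\tilde H(x_i).$$
Let $\pi_\lambda^L$ be the probability proportional to $e^{-\Psi_{\theta+\lambda}}$ on $\{|x|\le L\}$. The small units have conditional law
$$\mathcal Z(b)^{-1}e^{-|S-Nb|^2/(2N)}\,(\pi_0^L)^{\otimes N'}.$$
This is a mean field model with bounded $H$. We treat it by the exponential tilting of [5, Proposition 3].

LEMMA 9. *For a suitable $\delta>0$, define $\Omega(b)=\frac N2|b|_*^2$ if $|b|\le L^{-4}$, and $\Omega(b)=\delta NL^{-8}$ otherwise. Uniformly in the large units,*
$$\mathcal Z(b)\le Ce^{-(1-o(1))\Omega(b)}.$$
*If $|b|\le L^{-4}$ and $|\mathcal L|\le N^{2/3}$, then also $\mathcal Z(b)\ge C^{-1}e^{-(1+o(1))\Omega(b)}$. In that case there is $\lambda$, with $|\lambda|\le2L^{-4}$, such that the small units have density at most $C$ with respect to $(\pi_\lambda^L)^{\otimes N'}$, and*
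$$\hat\theta=\theta+\lambda-\frac1N\big(S-N'\pi_\lambda^L(\tilde H)\big).\tag{19}$$

PROOF. Let $K_L(\lambda)=\log\pi_0^L(e^{\langle\lambda,\tilde H\rangle})$, and let $\mathbb E_\lambda$ denote expectation under $(\pi_\lambda^L)^{\otimes N'}$. For every $\lambda$,
$$\mathcal Z(b)=\exp\Big(-N\langle\lambda,b\rangle+\frac N2|\lambda|^2+N'K_L(\lambda)\Big)\ \mathbb E_\lambda\,e^{-|S-N(b-\lambda)|^2/(2N)}.\tag{20}$$
On the ball of radius $L$ we have $|\tilde H|\le CL^2$. For $|\lambda|\le2L^{-4}$ it follows that $d\pi_\lambda^L/d\pi_0^L=1+o(1)$. The tails of $\pi$ give $\nabla K_L(0)=O(N^{-2})$. Hence, in this range,
$$K_L(\lambda)=\tfrac12\langle\lambda,\Sigma\lambda\rangle+o(|\lambda|^2)+O(N^{-2}).$$

For the upper bound, take $\lambda=\min(1,L^{-4}/|b|)\,(I+\Sigma)^{-1}b$ and bound the expectation in (20) by one.

For the other claims, let $\lambda$ solve $\lambda+(N'/N)\nabla K_L(\lambda)=b$. Monotonicity of $\nabla K_L$ gives $|\lambda|\le|b|+O(N^{-2})$. Now $\mathbb E_\lambda S=N(b-\lambda)$, which is (19). By Jensen's inequality, the expectation in (20) is at least $\exp(-\frac12\mathrm{tr}\,\mathrm{Cov}_{\pi_\lambda^L}H)\ge1/C$. This gives both the lower bound and the density bound. □

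PROPOSITION 10 (Condensation). *The following hold under $\pi_N$.*

(a) *For every $p\ge1$,*
$$\Big\|\sum_{|x_i|>L-1}\big(|x_i|+D(x_i)^2\big)\Big\|_p\le C_pR,\qquad\|\hat\theta-\theta\|_p\le C_p\sqrt{R/N},\qquad\big\||x|^2\big\|_p\le C_pN.$$

(b) *The set $\mathcal M$ is compact, and the nonzero coordinates of its points are at least some $m_0>0$. These bounds are locally uniform in $\kappa\in[0,\infty)$. Call a unit condensed if $r(x_i)^2\ge m_0R^2/2$. Then $\mathrm{dist}(\mathbf m,\mathcal M)\to0$ in probability. With probability tending to one, there is at most one condensed unit for each ray. The other large units have total norm $o_P(R)$.*

(c) $\mathbb E\sum_{i\in\mathcal L}|\nabla_iU|^2\le CR$.

PROOF. Suppose first that $\kappa<\infty$. Then $F$ is continuous and coercive. Replacing a coordinate $m_e$ of a minimizer by zero raises the quadratic term by at most $Cm_e$. Therefore $\rho_e\sqrt{m_e}\le Cm_e$, which gives $m_0$. If $\kappa=\infty$, a strictly concave function is minimized over a compact polytope, so $\mathcal M$ is a set of vertices. In both cases write $F_*=\min F$.

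For a large unit, comparison with the ReLU gives
$$H(x)=r(x)^2V_{e(x)}+O\big(r(x)(1+D(x))\big).\tag{21}$$

*A lower bound on $\mathcal Z_N$.* Choose $m\in\mathcal M$. For each $e$ with $m_e>0$, put one unit in the set given by Lemma 8(a) for $t=R\sqrt{m_e}$, and require all other units to be small. Let $c_N=N\varepsilon_Nc/R^2$. This vector tends to $\kappa c$ if $\kappa<\infty$, and equals $c$ otherwise. By (21),
$$Nb/R^2=c_N-Vm+O(1/R).$$
Lemmas 8(a) and 9, with $\eta$ arbitrarily small, yield
$$\mathcal Z_N\ge e^{-(F_*+o(1))R}.\tag{22}$$

*Moments.* For every $\eta\in(0,1)$, Lemma 8(b) gives
$$\pi\big(e^{(1-\eta)\Lambda};\,|x|>L-1\big)=o(1/N).\tag{23}$$
By (18), (22) and (23),
$$\mathbb E\exp\Big(\frac N2|\hat\theta-\theta|^2+\frac12\sum_{|x_i|>L-1}\Lambda(x_i)\Big)\le e^{CR}.$$
This proves the first two bounds in (a). Jensen's inequality for the normalizing constant of (1) gives $\pi_N\le e^{CN}\mu^{\otimes N}$, and the third bound follows.

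*The condensed units.* Put $\Xi=\sum_{i\in\mathcal L}\Lambda(x_i)+\Omega(b)$. Integrate out the small units using Lemma 9, and sum over $\mathcal L$ using (23). For every $\eta\in(0,1)$ this gives $\mathbb Ee^{(1-\eta)\Xi}\le C/\mathcal Z_N$ for large $N$. By (22) and Markov's inequality, for each $\eta>0$ and large $N$,
$$\pi_N\big(\Xi>(F_*+\eta)R\big)\le e^{-\delta_\eta R}.\tag{24}$$

On the complementary event $|b|\le L^{-4}$, since $NL^{-8}\gg R$. If $\mathcal E$ is empty, then $F_*=0$ and (b) follows at once. Otherwise put
$$t_e=\frac1R\sum_{i\in\mathcal L,\ e(x_i)=e}r(x_i),\qquad\bar m_e=\frac1{R^2}\sum_{i\in\mathcal L,\ e(x_i)=e}r(x_i)^2.$$
These quantities are bounded, and $t_e\ge\sqrt{\bar m_e}$. Also $D(x_i)\le C\sqrt R$ for every large unit. By (21),
$$F_*+\eta\ \ge\ \frac\Xi R\ \ge\ \sum_e\rho_et_e+\frac{R^3}{2N}\big|c_N-V\bar m+O(R^{-1/2})\big|_*^2.$$

The factor $R^3/N$ equals $1$ if $\kappa<\infty$, and tends to infinity otherwise. Let $N\to\infty$ and $\eta\to0$. Every limit point $(t,m)$ of $(t,\bar m)$ satisfies
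$$F(m)+\sum_e\rho_e(t_e-\sqrt{m_e})\le F_*.$$
Hence $m\in\mathcal M$ and $t_e=\sqrt{m_e}$. Since $\bar m_e\le t_e\sqrt{\mathbf m_e}$, the largest unit with ray $e$ accounts for all of $t_e$ in the limit. This proves (b).

*Gradients.* Let $\chi$ be smooth, with $0\le\chi\le1$ and $|\nabla\chi|\le2$. Take $\chi=0$ on $\{|x|\le L-1\}$ and $\chi=1$ on $\{|x|\ge L\}$. Write $\chi_i=\chi(x_i)$. Integration by parts gives
$$\mathbb E\,\chi_i^2|\nabla_iU|^2=\mathbb E\big[\chi_i^2\,\mathrm{tr}\nabla_i^2U+2\chi_i\langle\nabla\chi_i,\nabla_iU\rangle\big].$$
By Young's inequality, the left side is at most $2\mathbb E\,\chi_i^2|\mathrm{tr}\nabla_i^2U|+4\mathbb E|\nabla\chi_i|^2$. On the support of $\chi$,
$$|\mathrm{tr}\nabla_i^2U|\le C(1+|\hat\theta|)|x_i|+C|x_i|^2/N.$$
Summing over $i$ and using (a) proves (c). □

Call $\varphi(x,\vartheta)$ *tame* if it is a polynomial in $\vartheta$ whose coefficients are smooth functions of $x$, of polynomial growth together with all their derivatives. Call it a *divergence* if $\varphi=e^{\Psi_\vartheta}\mathrm{div}(e^{-\Psi_\vartheta}\psi)$ for a tame vector field $\psi$.

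PROPOSITION 11 (The small units). *Under $\pi_N$, for every tame $\varphi$,*
$$\frac1N\sum_{\rm small}\varphi(x_i,\hat\theta)\to\pi(\varphi(\cdot,\theta))\quad\text{in probability}.$$
*If $\varphi$ is a divergence, the sum itself is $O_P(\sqrt N)$. The probability that some unit has norm in $(L-1,L]$ decays faster than every power of $N$.*

PROOF. Condition on the large units. By (24), outside an event of probability $e^{-\delta R}$ the second part of Lemma 9 applies. Its density bound lets us compute as if the small units were independent with law $\pi_\lambda^L$. The density of this law with respect to $\pi$ is $1+o(1)$ on the ball of radius $L$. Together with Lemma 8(b), this proves the last claim.

Chebyshev's inequality and (19) give $\hat\theta=\theta+\lambda+O_P(N^{-1/2})$, and then
$$\sum_{\rm small}\varphi(x_i,\hat\theta)=N'\,\pi_\lambda^L\big(\varphi(\cdot,\theta+\lambda)\big)+O_P(\sqrt N).$$
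The mean on the right tends to $\pi(\varphi(\cdot,\theta))$. For a divergence, it is a boundary integral over $\{|x|=L\}$, of order $L^Ce^{-\delta L}$. □

## APPENDIX B.

We show here that the regimes of Theorem 2 occur.

EXAMPLE 12. Let $n=d=l+1$, and let $b_0,\dots,b_l$ be an orthonormal basis. Take the inputs $z_0=b_0+\gamma\sum_{k=1}^lb_k$ and $z_k=b_k$ for $1\le k\le l$. Let $\theta=(1,-\alpha,\dots,-\alpha)$, where $0<\gamma<\alpha<l^{-1/2}$. Then
$$-\alpha\sqrt l\,|w|\le g_\theta^\infty(w)\le\langle w,b_0\rangle_+,$$
and $g_\theta^\infty(b_0)=1$. So $\mathcal E$ consists of the single ray $e=(1,b_0)$, and $V_e=(1,0,\dots,0)$.

Each of the inputs $z_1,\dots,z_l$ pins $e$, with $p_k=\gamma/\alpha$. Thus $\theta$ is regular and $Q_e$ has $l$ equal positive eigenvalues. For every $m>0$, the response $y=\theta+\mu_\theta(H)+mV_e$ is condensed. The optimal acceptance rate is $0.476$ for $l=1$ and $0.543$ for $l=2$.

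For $l=1$ these responses fill an open subset of the plane. Indeed, $\theta+\mu_\theta(H)$ is continuous in $\alpha\in(\gamma,1)$, and its second coordinate is strictly decreasing by convexity of $K$.

PROPOSITION 13 (Random inputs). *Let $\phi$ satisfy* (HP). *Fix $y^0\in\mathbb R^n$ with $n_+\ge1$ positive entries, $n_-\ge1$ negative entries and no zero entries. Let the inputs be independent with law $N(0,I_d/d)$. As $d\to\infty$, with probability at least $1-2^{-n_+}-2^{-n_-}-o(1)$, the response $ty^0$ is regular and condensed for all sufficiently large $t$.*

PROOF. First fix linearly independent inputs, so that $\Theta$ is compact. Let $\theta^0\in\Theta$ be regular. We claim that, for all $\theta\in\Theta$ near $\theta^0$,
$$\Psi_\theta(x)\ge\delta|x|-C.\tag{25}$$
Outside narrow cones around the rays in $\mathcal E(\theta^0)$, this follows from homogeneity and continuity.

Consider the cone around one such ray $e$, and let $k$ pin $e$. Choose $\tilde z$ orthogonal to $u$ and to the other inputs indexed by $A_e$, with $\langle\tilde z,z_k\rangle=1$. Put $s=\langle w,z_k\rangle$ and $w'=w-s\tilde z$. Fix $\eta>0$. If the cone is narrow, $|w|$ is large and $\theta$ is near $\theta^0$, then
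$$\begin{aligned}u_0g_\theta^\infty(w')&\le|w'|\le|w|+\eta|s|,\\ u_0g_\theta^\infty(w)-u_0g_\theta^\infty(w')&\le|\theta_k^0|(p_ks-s_+)+\eta|s|,\\ u_0g_\theta(w)-u_0g_\theta^\infty(w)&\le-|\theta_k^0|(\phi(s)-s_+)+\eta.\end{aligned}$$
The second line uses (4), and the third uses $u_0\theta^0_{k'}\le0$ for $k'\in A_e$. Add the three inequalities and use $\phi(s)-p_ks\ge\delta(1+|s|)$. For small $\eta$ we obtain $0\le u_0g_\theta(w)\le|w|-\delta$, with a smaller $\delta$. Now (16) gives (25).

Since $K\ge0$, the bound (25) shows that $\mu_\theta(H)$ is bounded for these $\theta$. By Lemma 8(a), it also shows that they are regular.

Let $\theta(t)$ be the minimizer associated with $ty^0$. Comparison with interior points of $\Theta$ shows that, as $t\to\infty$, every limit point of $\theta(t)$ maximizes $\langle y^0,\cdot\rangle$ on $\Theta$. Suppose that all these maximizers are regular. Then, for large $t$, the point $\theta(t)$ is regular and $\theta(t)+\mu_{\theta(t)}(H)$ is bounded. Hence $c\ne0$ in (3).

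It remains to bound the probability that some maximizer has an unpinned ray. This event depends only on the Gram matrix of the inputs, which tends to the identity. For orthonormal inputs,
$$\Theta=\{\theta:|\theta_+|\le1,\ |\theta_-|\le1\},$$
where $\theta_\pm$ are the positive and negative parts. The unique maximizer is $\bar\theta=y_+^0/|y_+^0|-y_-^0/|y_-^0|$, and its rays are $(\pm1,\sum_k(\bar\theta_\pm)_kz_k)$. By compactness, the maximizers and their rays converge to these as the Gram matrix tends to the identity.

If a ray with $u_0=1$ is unpinned, then every $p_k$ in (4) is $0$ or $1$. The convergence just noted forces $p_k=1$ exactly when $y_k^0>0$. Consequently
$$\sum_{k:\,y_k^0>0}\theta_k\,\sqrt d\,\langle z_k,z_{k'}\rangle\le0\qquad\text{for every }k'\text{ with }y_{k'}^0<0.$$
The variables $\sqrt d\,\langle z_k,z_{k'}\rangle$ in these sums converge jointly to independent standard Gaussians, and $\theta\to\bar\theta$. The limiting probability is therefore at most $2^{-n_-}$. The rays with $u_0=-1$ contribute at most $2^{-n_+}$ in the same way. □
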